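# A fully general approximation algorithm for nesting irregular shapes, and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well $N$ irregular shapes can be nested when $N$ is too large for exact methods. The shapes are arbitrary polygons, possibly with holes, and rotate freely. The material is a roll or an irregular hide with defects. The input has $n$ vertices, with integer coordinates bounded by $U$. We give a deterministic algorithm that comes within a factor $O(\log^2N/\log\log N)$ of the shortest roll or the fewest hides, and within $O(\log N/\log\log N)$ of the largest number of shapes on one hide. Its nests have no overlap at all, and the material is not enlarged. The running time is $\exp((\log nU)^{O(1)})$, which is quasi-polynomial when the coordinates have polylogarithmically many digits. Under the Projection Games Conjecture and a standard assumption on NP, all three factors are optimal up to constants for this running time. The main tool is a rounding theorem: a constant fraction of any nest can be moved, without creating overlap, to placements from a short list that depends only on $n$ and $U$.

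**Keywords** Fabric nesting · Leather nesting · Nonconvex polygon · Rotation · Approximation algorithm · Hardness of approximation

## 1 Introduction

A cutter who lays out several hundred patterns on a roll of cloth would like to know that no other layout is much shorter. For irregular patterns such an assurance is hard to give. Area is a poor guide, because thin curved parts may stack like spoons or may obstruct one another completely, and a tiny rotation can make the difference.

Jones [13] treated the problem in full generality, with nonconvex shapes, holes, defective material and continuous rotations. His algorithm QP-Nest, like the earlier one of Milenkovic [17], certifies optimality for a handful of shapes. The paper closes by turning to larger problems, for which it proposes heuristics. Exact methods are unlikely to reach such problems: Abrahamsen, Miltzow and Seiferth [2] show that nesting with rotations is as hard as solving general systems of polynomial equations over the reals. This leaves the question of what guarantee is possible for many shapes in Jones's setting.

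Most known guarantees concern convex shapes. Alt, de Berg and Knauer [4] and Kurpisz and Suter [14] obtain constant factors for translational problems. Merino and Wiese [16] allow free rotations. They obtain a constant factor for packing convex polygons in a square, in time quasi-polynomial in the number of polygons and the size of the coordinates. One of their steps restricts certain long polygons to a precomputed set of placements, and is the closest precedent for our rounding theorem.

Two recent papers go beyond convexity. Abrahamsen et al. [1] give polynomial-time $O(\log N)$-approximations for star-shaped polygons, with or without rotations. On a roll, they require the shapes to be small compared with its width. They also prove APX-hardness for minimum-area containers. Dell'Arriva, de Oliveira Silva and Miyazawa [7] give asymptotic approximation schemes for translational bin packing of special nonconvex classes. We know of no earlier nontrivial guarantee for arbitrary, freely rotating polygons.

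This paper gives such guarantees for the three objectives that Jones describes.

| Objective | Approximation factor |
|---|---|
| Shortest roll holding all $N$ shapes | $O(\log^2N/\log\log N)$ |
| Fewest copies of a hide holding all $N$ shapes | $O(\log^2N/\log\log N)$ |
| Most shapes on one hide | $O(\log N/\log\log N)$ |

The time is $\exp((\log nU)^{O(1)})$ for $n$ vertices with integer coordinates bounded by $U$ (Theorem 2). We also show that no algorithm with this running time improves any of these factors by more than a constant, under the complexity assumptions used for directed Steiner trees in [10] (Theorem 3).

The main obstacle is that placements form a continuum. For a finite list of placed polygons, the separator method of Adamaszek, Har-Peled and Wiese [3] is available. We use it in the form given by Pilipczuk, van Leeuwen and Wiese [18], and combine it with the recursive greedy method of Chekuri and Pál [6]. But rounding a tight nest to a grid creates overlap, and nonconvex shapes cannot simply be spread apart. Our key result (Theorem 1) is that a *constant fraction* of any nest can nevertheless be rounded exactly.

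Section 2 illustrates the difficulty, and Section 3 describes the algorithm. Sections 4 and 5 analyze it. Section 6 constructs the hard instances. Four technical lemmas are proved in the Appendix.

## 2 A simple problem

A *shape* is a compact polygon with connected interior, bounded by pairwise disjoint simple closed polygonal curves. A *hide* is defined in the same way, but may be disconnected; its defects are holes. A *roll* is a strip $0\le y\le W$. A *placement* is a rotation followed by a translation. A *nest* consists of placements of different shapes inside the material, with pairwise disjoint interiors. Repeated shapes are listed once for each copy.

There are $N\ge16$ shapes, each of which fits on the material by itself. There are $n$ vertices in all. The coordinates and $W$ are integers of absolute value at most $U$.

Consider the square hide $[-k,k]^2$, cut into $8k$ triangles by joining the origin to the lattice points on its boundary. Every two triangles touch at the origin. However many we discard, arbitrarily small independent movements can make two of the others overlap.

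Now keep every second triangle and hold their tips together, as if by a pin. Small movements then cause no overlap between them. We will show that a constant fraction of *every* nest can be protected in this way, with at most two pins per shape. We must then round the pinned shapes together while keeping each one exactly inside the hide.

Throughout, $M$ is the larger of $10(n+U)$ and a sufficiently large absolute constant. We triangulate each shape using its own vertices. Integrality gives two facts.

**(F1)** Each shape has diameter at most $M$. Each of its triangles has inradius at least $1/M$, and angles with sine at least $M^{-2}$.

**(F2)** In the input position of a shape, a point with coordinates in $\frac12\mathbb Z$ either lies on a given triangle side or is at distance at least $1/M$ from it.

## 3 The List-Nest algorithm

We describe the algorithm for one hide. The other two objectives are reduced to this one in Section 5.

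### 3.1 The list of placements

Choose two distinct vertices $u,u'$ of a shape; we call this choice a *chart*. A placement is described by the new positions $z=(p,p')\in\mathbb R^4$ of these vertices. In complex notation, it is the map

$$y\mapsto p+(y-u)\frac{p'-p}{u'-u},\qquad\text{where } |p'-p|=|u'-u|.\tag{1}$$

A polynomial has *size at most $D$* if its degree is at most $D$ and its coefficients are integers of absolute value at most $M^D$. For $k=1,\dots,4$, let $F_k$ consist of the polynomials in $z_1,\dots,z_k$ of size at most $D_k$, together with their derivatives of all orders in $z_k$. The *type* of a point of $\mathbb R^k$ is the list of signs ($-$, $0$ or $+$) that it gives to $F_1\cup\dots\cup F_k$.

**Lemma 1** *There are absolute constants $D_1,\dots,D_4$ with the following properties.*

*(a) In every chart of every shape, the placements inside the hide are described by an and/or combination of inequalities $f\ge0$ with $f\in F_4$.*

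*(b) Let $z',w'\in\mathbb R^{k-1}$ have the same type. For $f\in F_k$, we have $f(z',\cdot)\equiv0$ if and only if $f(w',\cdot)\equiv0$. Moreover, for every $t$ there is a $t'$ such that $(z',t)$ and $(w',t')$ have the same type.*

The proof is in the Appendix, where two more absolute integer constants $C_0$ and $t_0$ are fixed. Put

$$T=\lceil1000\ln M\rceil,\qquad \lambda=C_0T,\qquad \gamma=2^{-\lambda^{t_0+1}}.$$

Let $\Lambda_0$ consist of the empty tuple. Let $\Lambda_k$ consist of all $(w',t)$ with $w'\in\Lambda_{k-1}$ and $|t|\le2M$ such that either

- $t$ is an integer multiple of $\gamma$, or
- $t$ is a root of $f(w',\cdot)\not\equiv0$ for some $f\in F_k$.

The list $\Lambda_4$ depends only on $M$ and has $\exp((\log M)^{O(1)})$ points.

A *candidate* is a shape together with a placement inside the hide that is described, in some chart, by a point of $\Lambda_4$. Let $\mathcal D$ be the set of candidates. By the *components* of a subset of $\mathcal D$ we mean those of the graph that joins overlapping candidates.

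### 3.2 Cuts

We use the following result of Pilipczuk, van Leeuwen and Wiese [18, Lemma 4 of the arXiv version], specialized to unit weights.

**Lemma 2** *Let $\mathcal D$ be a family of connected subgraphs of a planar graph $G$, where two members overlap if they share a vertex. Let $0<\epsilon<1/10$ and $s=10^3\epsilon^{-1}\ln(1/\epsilon)$. In time $|\mathcal D|^{O(s)}|G|^{O(1)}$ one can compute a family $\mathcal X$ of at most $6^{3s}|\mathcal D|^{15s}$ subsets of $\mathcal D$ with the following property. For every pairwise non-overlapping $F\subseteq\mathcal D$ with $|F|\ge s^2$, there is an $X\in\mathcal X$ such that $|F\cap X|\le\epsilon|F|$ and every component of $\mathcal D\setminus X$ contains at most $0.9|F|$ members of $F$.*

To apply it, draw all lines through sides of candidates and let $G$ be the dual graph of this arrangement. The cells inside a candidate form a connected subgraph. Two candidates overlap exactly when they share a cell. Candidates occupying the same region are treated as one object.

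Set

$$r=\lceil\log_2N\rceil,\qquad h_0=\lceil\log_rN\rceil,\qquad \ell=\lceil10\ln r\rceil,\qquad \epsilon=\frac1{20h_0\ell}.$$

A *cut* of $\mathcal D'\subseteq\mathcal D$ is a sequence of at most $r\ell$ operations. Each operation chooses a current component $C$ and a set $X\in\mathcal X$, and deletes $X\cap C$.

**Algorithm List-Nest**

1. Compute $\Lambda_4$, the candidates $\mathcal D$, and the family $\mathcal X$.
2. Return $\mathrm{Fill}(\mathcal D,h_0)$.

**Procedure** $\mathrm{Fill}(\mathcal D',h)$

1. By exhaustive search, find a largest nest made of at most $rs^2$ members of $\mathcal D'$.
2. If $h>0$, do the following for every cut of $\mathcal D'$. Start with an empty nest and visit the resulting components in any order. From the current component $C$, remove all candidates of shapes already in the nest. Then add $\mathrm{Fill}(C,h-1)$ to the nest.
3. Return the largest nest found.

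Candidates in different components do not overlap, so the output is always a nest.

## 4 Why the list suffices

**Theorem 1** *If $m$ shapes can be nested on the hide, then there is a nest consisting of at least $m/30000$ candidates.*

Fix a nest of $m$ shapes. We need two algebraic lemmas and two geometric ones. Distances between chart points are measured in the maximum norm.

Call a point of $\mathbb R^k$ *$\eta$-regular* if every polynomial in $F_1\cup\dots\cup F_k$ is either zero there or at least $\eta$ in absolute value. We take $C_0\ge20$ so large that, for $\eta\le M^{-C_0}$, these polynomials change by at most $d/\eta$ over a distance $d$ in $[-2M,2M]^4$. Consequently,

$$\text{two }\eta\text{-regular points at distance less than }\eta^2\text{ have the same type.}\tag{2}$$

**Lemma 3** *There is an $\eta\le M^{-C_0}$ with $\eta^{45(T+1)}\ge\gamma$ for which at least $0.9m$ shapes have the following property. The shape has a placement inside the hide that is $\eta$-regular in every chart, and that moves none of its points by more than $\eta^{45(T+1)}$.*

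We call these the *regular placements*. They may overlap one another. The next lemma rounds them one coordinate at a time. The error grows only linearly, and earlier coordinates can be prescribed.

**Lemma 4** *Let $z=(z',t)\in[-M,M]^k$ be $\eta$-regular. Let $w'\in\Lambda_{k-1}$ have the type of $z'$ and lie within $d$ of $z'$, where $\gamma\le d\le\eta^5$. Then some $(w',t')\in\Lambda_k$ has the type of $z$ and lies within $\eta^{-3}d$ of $z$.*

Both lemmas are proved in the Appendix. Fix this $\eta$ and put

$$K=\eta^{-15},\qquad \sigma_j=K^{-j(T+1)}\quad(j=1,2,3).$$

Vertices may cluster at many different scales. The following random-order argument, in the style of Mendel and Naor [15], finds a scale at which most of them lie in well-separated clusters.

**Lemma 5** *Let $X$ be a list of at most $M$ points, with repetitions allowed, and let $\sigma>0$. There are a radius $\rho\in[\sigma,K^{T-1}\sigma]$ and a set of "leaders" in $X$, pairwise more than $(K-1)\rho$ apart, such that at least $0.999|X|$ members of $X$ lie within $\rho$ of a leader.*

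*Proof* Let $n_j(x)$ count the members of $X$ within $K^j\sigma$ of $x$. For $x\in X$, the ratios $n_j(x)/n_{j+1}(x)$, $0\le j<T$, have product at least $1/M$. Their mean is therefore at least $M^{-1/T}\ge0.999$. Choose $j$ for which the mean over $x\in X$ is at least $0.999$, and let $\rho=K^j\sigma$.

Order $X$ at random. For each $x$, take the first member within $K\rho$ of $x$, and make it a leader if it is within $\rho$ of $x$. This happens with probability $n_j(x)/n_{j+1}(x)$. If two different leaders were within $(K-1)\rho$ of each other, each would precede the other. Some order does at least as well as the average. □

We say that a leader *captures* the members of $X$ within $\rho$ of it.

**Lemma 6** *Let $0<R\le M^{-4}$, and let $Q$ be a set of vertices in the nest, pairwise more than $M^3R$ apart. Join $q\in Q$ to every shape that meets the open disc of radius $R$ about $q$. The resulting bipartite graph is planar.*

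The proof is in the Appendix. We always apply this lemma to leaders, with $R=3\rho$.

*Proof of Theorem 1* The first four steps select shapes from the original nest. The fifth moves them, and the sixth checks that they do not overlap.

*Step 1: few vertices are crowded.* Call a vertex of a shape *crowded* if at least two other shapes come within $\sigma_1$ of it. Apply Lemma 5 to the crowded vertices with $\sigma=\sigma_1$. In the graph of Lemma 6 every leader has degree at least three. Its number $E$ of edges thus satisfies $E\le2(m+E/3)$, so $E\le6m$. Different captured vertices give different edges, because vertices of one shape are at least $1$ apart. Hence there are at most $7m$ crowded vertices.

*Step 2: few pairs are close at uncrowded vertices.* Say that two shapes have a *plain conflict* if an uncrowded vertex of one is within $\sigma_2$ of the other. Choose one such vertex for each pair; different pairs get different vertices. Apply Lemma 5 to them with $\sigma=\sigma_2$. Since $4\rho<\sigma_1$, the leader of a captured vertex is joined to exactly the two shapes of its pair. By Lemma 6, these pairs form a simple planar graph, with at most $3m$ edges. Hence there are at most $4m$ plain conflicts.

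*Step 3: discarding shapes.* Apply Lemma 5 once more to the crowded vertices, now with $\sigma=\sigma_3$. From here on, $\rho$ and the leaders refer to this application. Put $\delta=\eta^{-14}\rho$, and note that

$$M^3\delta+2\rho<(K-1)\rho<\sigma_2.\tag{3}$$

A leader is *heavy* if it captures at least 100 vertices. There are at most $0.07m$ heavy leaders. A vertex captured by a heavy leader is a *pin*. If $m'$ shapes have three or more pins, planarity gives $3m'\le2(m'+0.07m)$, so $m'\le0.14m$.

Discard these shapes, those with an uncaptured crowded vertex, and those without a regular placement. At least $0.75m$ shapes remain. We declare three more kinds of conflict between shapes $A$ and $B$.

(i) *A leader that is not heavy captures vertices of both.* There are at most $350m$ such pairs.

(ii) *For a crowded vertex $a$ of $A$, the shape $B$ has a point within $2\delta$ of $a$, but no vertex within $M^3\delta$ of $a$.* Take a triangle of $B$ within $2\delta$ of $a$, and the disc of radius $100\delta$ about $a$. If the disc met two sides of the triangle, (F1) would put their common vertex within $100\delta+200M^2\delta<M^3\delta$ of $a$. So just one side crosses the disc, within $2\delta$ of its center, and $B$ covers more than a third of the disc. Each $a$ therefore accounts for at most two shapes $B$. This gives at most $14m$ pairs.

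(iii) *Vertices $a$ of $A$ and $b$ of $B$ have the same leader, and their arcs are within angle $M^{-4}$ of each other.* Here the *arc* of $a$ is the set of directions of the cone that $A$ forms at $a$. It has length at least $M^{-2}$, and by (F2) the shape agrees with this cone within distance $1/M$ of $a$.

Two arcs with the same leader cannot share a subarc of length $M^{-4}$. Otherwise the two shapes would contain discs of radius $M^{-5}/5$ with centers at most $2\rho$ apart. So any such arc within $M^{-4}$ of the arc of $a$ contains the directions from $M^{-4}$ to $2M^{-4}$ beyond one of its two ends. At most one arc does so at each end. This gives at most $7m$ pairs.

There are fewer than $400m$ conflicts in all. By Turán's theorem, the remaining shapes include a conflict-free set of size at least $(0.75m)^2/(801m)\ge m/1500$. Keep only this set.

*Step 4: arranging the pins in stars.* Join two heavy leaders if some kept shape has a pin at each. This graph is planar by Lemma 6, so it can be oriented with out-degrees at most five. Make each heavy leader a *hub* independently with probability $1/2$. Every other heavy leader selects one of its out-neighbors uniformly at random, if it has any. Retain a shape in each of these cases:

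- It has no pin.
- It has one pin, which is at a hub.
- It has two pins, one at a hub and one at a non-hub that selected this hub.

Each shape is retained with probability at least $1/20$. Fix an outcome that retains at least $m/30000$ shapes. The retained shapes pinned at one non-hub form a *bundle*, and they all have the same hub. Every other retained shape is a bundle by itself.

*Step 5: rounding.* For each shape, choose a chart whose first vertex is its pin at a hub and whose second vertex is its other pin. Missing pins are replaced by arbitrary vertices, and a shape without pins is treated as having a hub of its own.

Consider the chart points of the regular placements. These placements move vertices by at most $\sigma_3\le\rho$. Thus, for shapes with the same hub, the first two coordinates agree to within $4\rho$ and have the same type by (2). For shapes in one bundle, the same holds for all four coordinates.

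For each hub, apply Lemma 4 twice to one of its shapes, starting with $d=\rho$. We obtain $w'\in\Lambda_2$ that has the correct type, and is accurate to $\eta^{-7}\rho$, for every shape at this hub. For each bundle at this hub, apply Lemma 4 twice more to one of its shapes. This extends $w'$ to $w\in\Lambda_4$ that has the correct type, and is accurate to $2\eta^{-13}\rho$, for every shape in the bundle.

Give each shape of the bundle the placement described by $w$ in its own chart. By Lemma 1(a), these placements are candidates. By (1), no point has moved more than $\delta$ from the original nest. Pins with the same leader now coincide exactly.

*Step 6: no overlap.* Suppose that triangles $\Delta\subseteq A$ and $\Delta'\subseteq B$ of two retained shapes now overlap. Originally they had disjoint interiors and were at most $2\delta$ apart. Their distance was attained at a vertex of one of them, say the vertex $a$ of $\Delta$.

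As there is no plain conflict, $a$ is crowded. As there is no conflict (ii), $B$ had a vertex $b$ within $M^3\delta$ of $a$. By (3) and the absence of a plain conflict, $b$ is crowded too. Both vertices are captured, and by (3) they have the same leader. As there is no conflict (i), they are pins, so they now coincide.

As there is no conflict (iii), their arcs were more than $M^{-4}$ apart. Each shape has turned by at most $4\delta$, so the two cones now meet only at their common apex.

The triangle $\Delta$ lies in the cone at $a$. The vertex $b$ was within $M^3\delta+2\delta<1/M$ of $\Delta'$, so $b\in\Delta'$ by (F2). Hence $\Delta'$ lies in the cone at $b$. The triangles therefore do not overlap, a contradiction. □

## 5 Nest quality and computation time

**Theorem 2** *For $N$ freely rotating shapes, in an instance with $n$ vertices and integer coordinates bounded by $U$, one can compute each of the following deterministically in time $\exp((\log nU)^{O(1)})$:*

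*(a) a nest on one hide whose number of shapes is within a factor $O(\log N/\log\log N)$ of the maximum;*

*(b) a nesting of all shapes on copies of a hide, whose number is within a factor $O(\log^2N/\log\log N)$ of the minimum;*

*(c) a nest of all shapes on a roll, whose length is within a factor $O(\log^2N/\log\log N)$ of the minimum.*

*Proof* Put $\beta=1-\epsilon\ell$. We claim that if $\mathcal D'$ contains a nest $F$ with $|F|\le r^hs^2$, then

$$|\mathrm{Fill}(\mathcal D',h)|\ge\frac{\beta^h|F|}{h+1}.\tag{4}$$

If $|F|\le rs^2$, the exhaustive search proves the claim. This covers $h=0$.

Otherwise, build a cut in $\ell$ rounds. In each round, apply Lemma 2 to $F\cap C$ for every component $C$ containing more than $|F|/r$ members of $F$. A round uses fewer than $r$ operations and deletes at most $\epsilon|F|$ members of $F$. Since $0.9^\ell\le1/r$, each final component $C_j$ contains at most $|F|/r$ members of $F$. Together they contain at least $\beta|F|$.

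Let $S$ be the nest that Fill builds for this cut. Let $F'_j$ consist of the members of $F\cap C_j$ whose shapes do not occur in $S$. They are all available when $C_j$ is visited. By induction,

$$|S|\ge\frac{\beta^{h-1}}h\sum_j|F'_j|\ge\frac{\beta^{h-1}}h\bigl(\beta|F|-|S|\bigr)\ge\frac{\beta^h|F|-|S|}h.$$

This proves (4). Since $\beta^{h_0}\ge1/2$, Theorem 1 now gives (a), with factor $\phi=60000(h_0+1)$.

For (b), apply (a) repeatedly to the shapes not yet placed. If $c$ hides suffice, each application places at least a fraction $1/(\phi c)$ of them. So at most $\phi c\ln N+1$ hides are used.

For (c), scale the instance by $M$. By (F1), the optimal length $L^*$ then lies in $[1,NM^2]$. For each power of two $L$ in $[1,2NM^2]$, use a piece of roll of length $L$ as the hide in (b), abandoning the run if some shape cannot be placed. Lay the resulting hides end to end and keep the best result. When $L^*\le L<2L^*$, one hide suffices, so the total length is at most $2(\phi\ln N+1)L^*$.

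It remains to bound the time. A point of $\Lambda_4$ is specified by four successive choices of a grid value or a numbered root of a polynomial of bounded degree. Every geometric test involves boundedly many such points. It is thus a first-order sentence over the reals of bounded format, and can be decided exactly in time polynomial in $\log(M/\gamma)$ [5].

The numbers $r,s,\ell,h_0$ are polylogarithmic in $N$, and $|\mathcal D|\le\exp((\log M)^{O(1)})$. Hence the cost of each exhaustive search, the number of cuts, and the total number of recursive calls are all $\exp((\log M)^{O(1)})$. □

## 6 Harder problems

We now show that the factors in Theorem 2 come from the problem itself. Apart from $N$, $n$, $U$ and $W$, the notation of this section is independent of the preceding ones.

**Theorem 3** *The following statements hold even for shapes without holes and for rectangular hides. In (a) and (b), algorithms may use time $\exp((\log nU)^{O(1)})$.*

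*(a) Assume that NP does not have quasi-polynomial-time Las Vegas algorithms. For fixed $0<\xi<1$, no algorithm achieves factor $O(\log^{2-\xi}N)$ for the roll or the number of hides, or $O(\log^{1-\xi}N)$ for one hide.*

*(b) Assume the Projection Games Conjecture, as used in [10], and that $\mathrm{NP}\not\subseteq\bigcap_{\xi>0}\mathrm{ZPTIME}(2^{n^\xi})$. Then no algorithm achieves factor $o(\log^2N/\log\log N)$ for the roll or the number of hides, or $o(\log N/\log\log N)$ for one hide.*

*(c) Assume $\mathrm P\ne\mathrm{NP}$. Then no algorithm with time polynomial in $n+U$ achieves factor $o(\log N)$ for the roll or the number of hides.*

In the *directed Steiner tree* problem, one seeks a cheapest subgraph of a weighted digraph in which $k$ given terminals are reachable from a given root. Under the assumption in (a), it has no quasi-polynomial-time $O(\log^{2-\xi}k)$-approximation [11]. Under the assumptions in (b), it has no such $o(\log^2k/\log\log k)$-approximation [10, Theorem 1.2]. We reduce it first to a covering problem on trees, and then to nesting.

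### 6.1 A covering problem

Consider a rooted tree. Call its internal nodes *choice nodes* at even depth and *joint nodes* at odd depth. Some leaves have one of the colors $1,\dots,N$, and every color occurs. Two leaves are *compatible* if their lowest common ancestor is a joint node. A *cover* is a collection of sets of pairwise compatible leaves that together contain every color.

The next lemma adapts the balanced decompositions used in [9, 10].

**Lemma 7** *Given a directed Steiner instance and a number $Z>0$, one can in quasi-polynomial time either find that its optimum exceeds $Z$, or build such a tree with $k$ colors, depth $O(\log k)$ and polynomial branching. A cover by $c$ sets yields a Steiner solution of cost at most $3cZ$. If the optimum is at most $Z$, there is a cover by one set.*

*Proof* Pass to shortest-path distances, so that some optimal arborescence has at most $2k$ arcs. Replace each cost $d$ by $\lceil kd/Z\rceil$. If the optimum is at most $Z$, this arborescence now costs at most $3k$.

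A choice node is labeled $(x,S,b,j)$. Its task is to reach the vertex set $S$ from $x$, with integer budget $b\ge0$ and at most $j$ levels of splitting. It has these children:

- One leaf for each arc $xy$ of cost at most $b$ with $S\subseteq\{x,y\}$. The leaf has color $y$ if $y$ is a terminal.
- If $j>0$, one joint node for each vertex $z$, partition $S=S_1\cup S_2$, and split $b=b_1+b_2$. Its two children are $(x,S_1\cup\{z\},b_1,j-1)$ and $(z,S_2,b_2,j-1)$.

Start from the Steiner root with $S=\emptyset$, $b=3k$ and $j=\lceil\log_{3/2}2k\rceil$. Always $|S|=O(\log k)$, so the branching is polynomial. Whenever a choice node has no children, delete the subtree of its parent, and repeat. If the root becomes childless or a color is missing, report that the optimum exceeds $Z$.

A compatible set extends to a selection that takes one child of every choice node reached and both children of every joint node reached. By induction, the arcs selected below $(x,S,b,j)$ cost at most $b$, and they connect $x$ to $S$ and to all their own endpoints. At the root, their original cost is at most $3Z$. This proves the assertion about covers by $c$ sets.

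An arborescence with $e\ge2$ arcs splits at a vertex into two arborescences with at most $2e/3$ arcs each. If the optimum is at most $Z$, splitting it recursively gives a selection containing every color. □

### 6.2 A deceptive family of shapes

**Lemma 8** *Given such a tree of depth $d$ and branching at most $b$, one can construct, in time $(2b)^{O(d)}$, a roll and one simple polygon for each color with these properties.*

*(i) The polygons for the colors of any compatible set can be nested in length 3.*

*(ii) A nest of all polygons in length $L$ yields a cover by at most $42L$ sets.*

*After a common scaling, the instance is integral with $n,U\le(2b)^{O(d)}$.*

Each polygon is a thin shell shaped like $\supset$. It fits across the roll only near angles that represent the leaves of its color. Its arms force the offset between two nested shells to be nearly proportional to their relative angle. A ripple on one arm also forces the offset to be near a multiple of the ripple's period. Both demands can be met only for compatible leaves. The ripple is suggested by the classical examples of curves with forbidden chord lengths [12].

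*Proof* Let $Y$ be an even integer that exceeds $(100b)^d$ and a sufficiently large absolute constant. All $O$ and $o$ terms below are uniform as $Y\to\infty$.

*Numbering the leaves.* Write the path to a leaf $v$ as $d$ digits from $\{0,\dots,b-1\}$, padded at the end with zeros, and read it in base $100b$. Let $m_v-1$ be the contribution of the digits chosen at joint nodes. Let $r_v$ be the contribution of those chosen at choice nodes. Then $1\le m_v\le Y$ and $0\le r_v\le Y$. For two distinct leaves the first differing digit dominates, so their differences satisfy

$$\begin{aligned}|\Delta m|&\ge\max(1,10|\Delta r|)&&\text{if they are compatible,}\\ |\Delta r|&\ge\max(1,10|\Delta m|)&&\text{otherwise.}\end{aligned}\tag{5}$$

*The polygons.* Put

$$\varepsilon=Y^{-2},\qquad \kappa=p=Y^{-4},\qquad s=Y^{-6},\qquad \tau=2Y^{-7},\qquad \mu=Y^{-22}.$$

The roll has width $W=1+2\mu$. Leaf $v$ receives the angle $\theta_v=\kappa p(m_v+\varepsilon r_v)$.

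Write $\|t\|$ for the distance from $t$ to the nearest integer. The ripple is $\omega(x)=\kappa p\|x/p\|$ for $x\ge1/2$, and zero for $x<1/2$. It is $\kappa$-Lipschitz. On $[0,2]$ define

$$q(x)=\tfrac14\min(x,\tfrac12)^2,\qquad f(x)=\tfrac12\max(0,x^2-\tfrac14),$$

$$g_+=1-q+\kappa(1-\varepsilon)f,\qquad g_-=q+\kappa(1+\varepsilon)f+\omega.$$

Then $1-x^2/4\le g_+\le1-x^2/80$ and $0\le g_-\le x^2/3$. For color $i$, let

$$g_i(x)=\min\Bigl\{g_+(x)+\tau^2,\ \min_{v\text{ of color }i}\frac{1-x\sin\theta_v}{\cos\theta_v}\Bigr\}.$$

Each line in this formula is at least $1-\tau x\ge g_+(x)-20\tau^2$. Hence $g_i=g_++O(\tau^2)$.

The *arms* of shape $i$ are the graphs of $g_-$ and $g_i$. Its *spine* is the region between them for $2-s\le x\le2$. Both functions are 1-Lipschitz. Approximate each to within $\mu/4$ by a piecewise linear function with vertices on the grid $(\mu/10)\mathbb Z^2$. Thicken these graphs vertically by $\mu/2$ on each side, and fill the space between them for $x\ge2-s$.

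The result is a simple polygon $P_i$. It contains the arms and spine, and lies within vertical distance $\mu$ of them. Arm points with $0<x<2$ are interior points of $P_i$. Scaling by $10/\mu$ gives the claimed bounds on $n$ and $U$.

*Which angles fit.* Rotate $P_i$ counterclockwise by $\theta$, and move its origin to $(a,e)$. A point $z$ then has height $e+z\cdot\nu$, where $\nu=(\sin\theta,\cos\theta)$. By the definition of $g_i$, the polygon fits when $e=\mu$ and $\theta=\theta_v$ for a leaf $v$ of color $i$.

Conversely, suppose that it fits *upright*, meaning that $|\theta|\le\pi/2$. We claim that

$$0\le e\le2\mu\quad\text{and}\quad|\theta-\theta_v|\le3\sqrt\mu\ \text{ for some }v\text{ of color }i.\tag{6}$$

The origin belongs to $P_i$, so $e\ge0$. First let $\theta\ge0$. For $1\le t\le1+3\mu$, the point $t\nu=(x,y)$ satisfies $y\le t-x^2/3\le g_+(x)+\tau^2$. If also $t\cos(\theta-\theta_v)\le1$ for all $v$ of color $i$, it lies on or below the upper arm. That arm then reaches height at least $e+t$.

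Taking $t=1$ gives $e\le2\mu$. Taking $t=1+3\mu>W$ shows that $\cos(\theta-\theta_v)>1-3\mu$ for some $v$, which gives (6).

Now let $\theta<0$ and $t=1+3\mu$. Since $g_i(0)\ge1+(\kappa p)^2/2\ge t$, the point $(x,y)=(0,g_i(0))-t\nu$ has $x\ge0$ and $y\ge x^2/3\ge g_-(x)$. The lower arm therefore has a point at least $t>W$ lower than $(0,g_i(0))$. The polygon does not fit. This proves (6).

*Comparing two shapes.* Let $A$ and $B$ be upright shapes on the roll. Put $h=a_B-a_A\ge0$ and $\alpha=\theta_B-\theta_A$. By (6), both angles lie in $[0,\tau]$. In the coordinates of $A$, a point $(x,y)$ of $B$ is located at

$$\bigl(x+h',\ y+\alpha x+O(\tau h+\tau^2+\mu)\bigr),\qquad h'=h+O(|\alpha|+\tau h+\tau\mu).\tag{7}$$

Here $h'$ depends on the point. Suppose that $s/2\le h\le1/20$. Then $\tau=o(h)$ and $h'=(1+o(1))h$. If $\alpha=O(\kappa h)$, we have the sharper estimate $h'=(1+O(\kappa))h$.

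Take a point of $B$ within vertical distance $\mu$ of its upper or lower arm, with $x+h'\le2$. Since $\tau=o(\kappa\varepsilon)$, its height above the corresponding arm of $A$ is

$$G_\pm(x)=g_\pm(x)-g_\pm(x+h')+\alpha x+o(\kappa\varepsilon h).\tag{8}$$

*Proof of (i).* Choose one leaf $v$ for each color in the compatible set. Place its polygon with $\theta=\theta_v$, $e=\mu$ and $a=pm_v$. The total length is less than 3.

For two of these polygons, $h$ is a multiple of $p$ in $[p,pY]$. Thus $h=o(\varepsilon)$ and $\kappa\varepsilon=o(h)$. By (5), $|\alpha-\kappa h|\le\kappa\varepsilon h/10$. It follows that

$$\Bigl|\alpha x-\int_x^{x+h'}\kappa z\,dz\Bigr|\le(\tfrac15+o(1))\kappa\varepsilon h.$$

Except at the corner $z=1/2$, the functions $\kappa z-g_+'(z)$ and $(g_--\omega)'(z)-\kappa z$ are nonnegative, and are at least $\kappa\varepsilon/2$ for $z\ge2\kappa\varepsilon$. Their integrals over $[x,x+h']$ are therefore at least $(\frac12-o(1))\kappa\varepsilon h$. Since $h$ is a multiple of the period, $\omega(x+h')-\omega(x)\ge-O(\kappa^2h)$.

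By (8), both $G_+$ and $-G_-$ exceed $\kappa\varepsilon h/4>\mu$. So the thickened arms of $B$ avoid the region between the outer edges of the arms of $A$, and this region contains $A$. The spine of $B$ lies beyond $x=2$, because $h\ge p$ and $s,\tau=o(p)$. Thus $A$ and $B$ are disjoint.

*Proof of (ii).* We show that if two upright shapes do not overlap and $0\le h\le1/20$, then their leaves in (6) are compatible.

If $h\le s/2$, then by (7) the point $(2-3s/4,1/2)$ of $B$ is interior to both spines. So $h>s/2$, and (8) applies.

For points exactly on the arms, $G_\pm$ are continuous on $[1/4,1]$. They cannot vanish there, since the arms lie in the interiors of the shapes. At $x=1/4$, both $G_+$ and $-G_-$ are at least $h/8-o(h)$. Hence $G_+>0>G_-$ throughout $[1/4,1]$.

Choose a crest $x\in[1/2,1]$ of the ripple. From $G_+(x)>0$ we get

$$\alpha\ge\kappa(1-\varepsilon)h'-o(\kappa\varepsilon h).$$

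In particular, $h=O(\tau/\kappa)=o(\varepsilon)$. From $G_-(x)<0$ we get $\alpha=O(\kappa h)$. We may therefore replace $h'$ by $h$ in (8), at a cost of $O(\kappa^2h)=o(\kappa\varepsilon h)$. At a crest, $\omega(x)-\omega(x+h)=\kappa p\|h/p\|$. The two inequalities now give

$$\kappa(1-\varepsilon)h-o(\kappa\varepsilon h)\ \le\ \alpha\ \le\ \kappa(1+\varepsilon)h-\kappa p\|h/p\|+o(\kappa\varepsilon h).$$

With $t=h/p$, this implies $|\alpha/(\kappa p)-t|\le2\varepsilon t$ and $\|t\|\le3\varepsilon t$. Hence $\|\alpha/(\kappa p)\|\le5\varepsilon t$.

On the other hand, (6) gives

$$\alpha/(\kappa p)=\Delta m+\varepsilon\Delta r+o(\varepsilon),\qquad|\varepsilon\Delta r|\le1/Y.$$

Therefore $|\Delta r|\le5t+o(1)\le6|\Delta m|+o(1)$. By (5), the leaves are compatible.

The same holds for two shapes that are not upright, after turning the whole nest by $180^\circ$. Group the shapes by whether they are upright, and by which interval of length $1/20$ contains $a$. Since $L\ge1$, there are at most $2\lceil20L\rceil\le42L$ groups. Each gives a compatible set. □

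*Proof of Theorem 3* Take a directed Steiner instance with integer costs and optimum $Z^*>0$. Apply Lemmas 7 and 8 for each power of two $Z$ up to twice the total cost. The resulting nesting instances have $N=k$, and $n$ and $U$ are quasi-polynomial in the size of the Steiner instance.

When $Z^*\le Z<2Z^*$, all shapes fit in length 3. A $\phi$-approximation for the roll then gives a cover by at most $126\phi$ sets, and hence a Steiner solution of cost $O(\phi)Z^*$. The same holds for the number of hides, using a $3\times W$ rectangle as the hide. A $\phi$-approximation for one hide, applied repeatedly, places all shapes on at most $\phi\ln N+1$ such hides. The quoted results of [11] and [10] now give (a) and (b).

For (c), represent a set cover instance by a tree of depth two. The root has one joint child for each set, whose leaves are colored by the elements of that set. Covers correspond to set covers, and Lemma 8 is now a polynomial-time reduction that preserves the optimum up to constant factors. Approximating set cover within $o(\log N)$ is NP-hard [8]. □

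## 7 Discussion

The algorithm rests on two observations.

- A complete nest may be rigid in complicated ways, but a constant fraction of it interacts only through pins arranged in stars. Such a structure can be rounded exactly.
- Once the placements form a finite list, only planarity and the connectedness of the shapes are needed. Nonconvex vertices, holes and defects do not enter the approximation factor.

Fabric often restricts the rotations. Suppose that the allowed rotations of each shape are given by an and/or combination of weak linear inequalities in the sine and cosine, with integer coefficients bounded by $U$. Lemma 1(a) still holds, and so does Theorem 2. This includes pure translation and the choice between $0^\circ$ and $180^\circ$.

The good nests of Section 6 use only angles tending to zero. Theorem 3 therefore persists when rotations are confined to any fixed interval around zero. The few degrees of play that Jones reports from the cutting room already suffice for the full hardness.

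List-Nest is not a practical method, since its constants and the exponent in its running time are very large. Two questions remain open here. One is whether the same factors are attainable in quasi-polynomial time when coordinates may have polynomially many digits. The other is whether purely translational nesting on a roll admits a better factor.

## Appendix

### Proof of Lemma 1

Triangulate the part of $[-U-1,U+1]^2$ outside the hide, using lattice triangles. A placed shape lies in the hide exactly when it lies in this square and none of its triangles overlaps one of those triangles. Two triangles have disjoint interiors exactly when the line through a side of one weakly separates them.

By (1), after clearing denominators, these conditions and $|p'-p|^2=|u'-u|^2$ form an and/or combination of weak polynomial inequalities. Their degree is at most two and their coefficients are $M^{O(1)}$. This fixes $D_4$ and proves (a).

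For (b) we use Thom's lemma [5]: the set on which a univariate polynomial and all its derivatives have prescribed signs is empty, a point, or an open interval.

Fix $z'$. A sign pattern on $F_k$ prescribes one such set of values $t$ for each $f\in F_k$. Finitely many convex subsets of the line have a common point if and only if every two of them do. By quantifier elimination [5], whether two of these sets meet is determined by the signs of finitely many fixed integer polynomials in the coefficients of the two univariate polynomials. These fixed polynomials depend only on $D_k$.

Substituting the coefficients gives polynomials in $z'$ of bounded size. Choose $D_{k-1}$ so that $F_{k-1}$ contains them, as well as the coefficients themselves. Doing this for $k=4,3,2$ proves (b); the case $k=1$ is trivial. □

### Proof of Lemma 3

We first record an effective form of the Łojasiewicz inequality.

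*For every $D$ there is a $C$ with the following property. Let $J\ge M$ be an integer, let $x\in[-M,M]^4$, and let $g_1,\dots,g_j$ be linearly independent polynomials of size at most $D$. If all $|g_i(x)|\le J^{-C}$, then they have a common zero within $1/J$ of $x$.*

To see this, fix the $g_i$, and consider the numbers $\beta\ge0$ for which the implication holds for every $x$ with $\beta$ in place of $J^{-C}$. They form an interval starting at zero, of positive length by compactness. Since $j$ is bounded in terms of $D$, the interval is defined by one of finitely many first-order formulas in $\beta$, $M$, $J$ and the coefficients.

After quantifier elimination and substitution, its right endpoint, if finite, is a positive root of a nonzero integer polynomial with coefficients $J^{O(1)}$. By Cauchy's bound it is at least $J^{-O(1)}$. This proves the assertion.

Now describe a placement by the vector $x\in[-M,M]^4$ consisting of its translation and the cosine and sine of its angle. Every chart is an invertible integer linear function of $x$ with coefficients at most $M$. Choose $D$ so that the set $\mathcal G$ of polynomials in $x$ of size at most $D$ contains every member of every $F_k$ composed with every chart.

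Let $t_0$ be ten times the dimension of the span of $\mathcal G$, and put $\eta_t=2^{-\lambda^t}$. For each shape in the nest, let $V_t$ be the span of those $g\in\mathcal G$ with $|g(x)|<\eta_t$. These spaces decrease with $t$, so they change at most $t_0/10$ times. Hence, for some $1\le t\le t_0$, at least $0.9m$ shapes have $V_t=V_{t+1}$.

Set $\eta=\eta_t/2$ and $J=10M\eta^{-45(T+1)}$. Then $\eta\le M^{-C_0}$ and $1/J\ge\eta_t^{100(T+1)}$. For a sufficiently large constant $C_0$,

$$\gamma\le\eta_{t+1}=\eta_t^{\lambda}\le J^{-C}\le\eta^{45(T+1)}.$$

For a shape with $V_t=V_{t+1}$, choose a basis of $V_t$ from the polynomials in $\mathcal G$ with $|g(x)|<\eta_{t+1}$. They have a common zero $x^*$ within $1/J$ of $x$. Every $g\in\mathcal G$ with $|g(x)|<\eta_t$ vanishes at $x^*$. Every other $g\in\mathcal G$ changes by at most $M^{O(1)}/J<\eta$, so it keeps its sign and remains at least $\eta$ in absolute value.

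Thus $x^*$ is $\eta$-regular in every chart. All weak inequalities that held at $x$ still hold, so by Lemma 1(a) it describes a placement inside the hide. Finally, no point of the shape moves by more than $10M/J=\eta^{45(T+1)}$. □

### Proof of Lemma 4

Within distance $3\eta^{-2}d$ of $z$, each polynomial of $F_k$ changes by at most $3\eta^2<\eta/2$. Those that are nonzero at $z$ therefore keep their signs there and stay at least $\eta/2$ in absolute value.

Suppose first that every $f\in F_k$ vanishing at $z$ has $f(z',\cdot)\equiv0$. By Lemma 1(b), also $f(w',\cdot)\equiv0$. We may then take for $t'$ the multiple of $\gamma$ nearest to $t$.

Otherwise, among the $f\in F_k$ with $f(z)=0$ and $f(z',\cdot)\not\equiv0$, choose one for which $f(z',\cdot)$ has least degree. Each of its derivatives in $z_k$ is either nonzero at $z$ or identically zero over $z'$. The first derivative is of the former kind.

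Since $|f(w',t)|\le d/\eta$ and the first derivative stays at least $\eta/2$ in absolute value, $f(w',\cdot)$ has a root $t'$ within $2\eta^{-2}d$ of $t$. Thus $(w',t')\in\Lambda_k$. At this point $f$ and all its derivatives have the same signs as at $z$.

By Lemma 1(b), some $(w',t'')$ has the full type of $z$. Both $t'$ and $t''$ are roots of $f(w',\cdot)\not\equiv0$, and they give its derivatives the same signs. By Thom's lemma they are equal. □

### Proof of Lemma 6

No point of $Q$ lies in the interior of a shape. Let $\Delta$ be a triangle of a shape, with incenter $o$. For $x\in\Delta$ and $y$ on the segment $xo$, convexity and (F1) give

$$\operatorname{dist}(y,\partial\Delta)\ge|y-x|/M^2.\tag{9}$$

Whenever $\Delta$ meets the open disc about $q\in Q$, choose an interior point $x$ of $\Delta$ in that disc. The segment $ox$ meets no other closed disc. Indeed, if it met the disc about $q'$ at $y$, then $\operatorname{dist}(y,\partial\Delta)\le R$, and (9) would give $|q-q'|\le(M^2+2)R$.

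Draw an edge from $o$ along this segment until it reaches the disc, and then radially to $q$. The point $o$ lies outside all discs. Segments from $o$ to different discs have different directions, and segments in different triangles are disjoint. So these edges do not cross.

Next, join the incenters of adjacent triangles of one shape through the midpoint $x$ of their common side. These edges avoid all the closed discs. For a point $y$ on such an edge with $|y-x|>M^2R$, this follows from (9). Otherwise, by (F2), the distance from $y$ to the boundary of the shape is at least $1/M-M^2R>R$. In particular, these edges leave the incenters in directions different from the earlier ones, and create no crossings.

We have drawn a plane graph in which the incenters of each shape form a connected subgraph. Contracting these subgraphs and merging parallel edges gives the graph of the lemma. □

## References

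1. Abrahamsen, M., Conradi, J., Khan, A., Stade, J., Wong, S., Yan, S., Zhang, H.: Stacking stars: minimum-area packing with and without rotation. arXiv:2611.07100 (2026)
2. Abrahamsen, M., Miltzow, T., Seiferth, N.: Framework for ∃ℝ-completeness of two-dimensional packing problems. TheoretiCS **3** (2024)
3. Adamaszek, A., Har-Peled, S., Wiese, A.: Approximation schemes for independent set and sparse subsets of polygons. J. ACM **66**(4) (2019)
4. Alt, H., de Berg, M., Knauer, C.: Approximating minimum-area rectangular and convex containers for packing convex polygons. J. Comput. Geom. **8**(1), 1–10 (2017)
5. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
6. Chekuri, C., Pál, M.: A recursive greedy algorithm for walks in directed graphs. In: Proceedings of FOCS, pp. 245–253 (2005)
7. Dell'Arriva, E., de Oliveira Silva, L., Miyazawa, F.K.: Geometric bin packing beyond convexity: approximation schemes without augmentation. arXiv:2611.04829 (2026)
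8. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proceedings of STOC, pp. 624–633 (2014)
9. Ghuge, R., Nagarajan, V.: Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. In: Proceedings of SODA (2020)
10. Grandoni, F., Laekhanukit, B., Li, S.: $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. In: Proceedings of STOC (2019). arXiv:1811.03020
11. Halperin, E., Krauthgamer, R.: Polylogarithmic inapproximability. In: Proceedings of STOC, pp. 585–594 (2003)
12. Hopf, H.: Über die Sehnen ebener Kontinuen und die Schleifen geschlossener Wege. Comment. Math. Helv. **9**, 303–319 (1937)
13. Jones, D.R.: A fully general, exact algorithm for nesting irregular shapes. J. Glob. Optim. **59**, 367–404 (2014)
14. Kurpisz, A., Suter, S.: Improved approximations for translational packing of convex polygons. arXiv:2308.08523 (2023)
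15. Mendel, M., Naor, A.: Ramsey partitions and proximity data structures. J. Eur. Math. Soc. **9**, 253–275 (2007)
16. Merino, A., Wiese, A.: On the two-dimensional knapsack problem for convex polygons. In: Proceedings of ICALP (2020). arXiv:2007.16144
17. Milenkovic, V.: Rotational polygon containment and minimum enclosure using only robust 2D constructions. Comput. Geom. **13**, 3–19 (1999)
18. Pilipczuk, M., van Leeuwen, E.J., Wiese, A.: Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. In: Proceedings of ESA (2018). arXiv:1807.07626
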